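# No Internal Regret by Counting Mass

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner has small internal regret if it would gain little by replacing any one of its actions with another. Sharma (2024) proved that exponential weights on pairs of points from a fine net has internal regret $O(\sqrt{dT\ln(RLT)})$ for $L$-Lipschitz losses on a compact set of radius $R$ in $\mathbb{R}^d$. We reprove this theorem for the same algorithm and parameters. On a connected action space the proof is a counting argument with no potential function: on a large net the algorithm never gives an action more than three times its uniform share, and on a small net the losses are nearly constant. The same argument shows that the regret is eventually bounded by a constant. For arbitrary compact sets the theorem includes the regret bound of Hedge on two experts, and there we give a short, self-contained form of the classical calculation.

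## Introduction

In online learning, a learner repeatedly picks a distribution over a set $\mathcal{C}$ of actions, and an adversary responds with a loss function. Internal regret asks how much the learner could have saved over $T$ rounds by playing $b$ whenever it played $a$, for the best pair $(a,b)$ in hindsight.

The main theorem of Sharma (2024, Theorem 4) bounds this quantity for non-convex Lipschitz losses on a continuum of actions. Its proof applies a finite-experts theorem to a net of $\mathcal{C}$. We show that on a connected action space the finite-experts theorem is unnecessary. The gain from replacing $a$ is at most the mass placed on $a$ times the range of the loss. For a net of $N$ points, we bound the first factor by a multiple of $1/N$ and the second by a multiple of $N$, so $N$ cancels.

### Related Work

*Internal regret.* Playing a stationary distribution built from pairwise regrets goes back to Foster and Vohra (1999) and Hart and Mas-Colell (2000). Cesa-Bianchi and Lugosi (2003) obtained the $O(\sqrt{T\ln N})$ bound that Sharma invokes, using a general theorem on potentials. The simplest derivation we know runs Hedge on pairs of actions (Stoltz and Lugosi 2005; Cesa-Bianchi and Lugosi 2006, Section 4.4). Either route to Sharma's theorem needs Blackwell's condition, a second-order estimate for an exponential potential, a volume bound on the net, and a rounding of the comparator. The counting proof uses none of these.

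*Large action spaces.* It is known that uniform play on $N$ actions has internal regret at most $T/N$ (Peng and Rubinstein 2024, Appendix A; Zhang et al. 2024, Remark 2.1; see Ganor and Karthik C. S. 2018 for the equilibrium version). This is the idea closest to ours. We add that the adaptive algorithm itself keeps its mass spread out, and that connectedness disposes of small nets. We have not seen these two steps elsewhere.

*Stationary distributions.* Chen and Peng (2020) and Anagnostides et al. (2022) use the Markov chain tree theorem to control how such algorithms move between rounds. We need only a comparison with the uniform distribution, which can be read from a single balance equation.

### Summary of Results

All proofs are self-contained.

- For connected $\mathcal{C}$, counting proves Sharma's bound at every horizon with an absolute constant (Theorem 2).
- If $\mathcal{C}$ has positive volume or contains a connected set with more than one point, counting improves the bound to $O(1)$ as $T\to\infty$ (Corollary 3).
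- For every compact $\mathcal{C}$, the regret is at most $2\sqrt{dT\ln(3RLT)}+1$ (Theorem 4). This is Sharma's theorem in full generality.

Our claim of a simpler method concerns the first two items. The proof of the third is the classical argument with its general framework removed, and we claim no new idea for it. Remark 2 explains why counting cannot cover every compact set.

## Notation and Terminology

Let $\mathcal{C}\subset\mathbb{R}^d$ be nonempty, compact and contained in a ball of radius $R$. In round $t\le T$ the learner chooses a finitely supported distribution $p_t$ on $\mathcal{C}$ and then observes an $L$-Lipschitz loss $l_t:\mathcal{C}\to[0,1]$. The gain from replacing $a$ by $b$, and the internal regret, are

$$
G_t(a,b)=\sum_{s=1}^{t}p_s(a)\big(l_s(a)-l_s(b)\big),
\qquad
R_T^i=\max_{a,b\in\mathcal{C}}G_T(a,b). \tag{1}
$$

This is the quantity bounded in Sharma's proof. That paper introduces it as a limit over shrinking balls and identifies the limit with (1) for finitely supported play. (The limit as printed also divides by the radius of the balls. That factor must be omitted, since it makes the limit infinite whenever (1) is positive.) Our bounds hold for every loss sequence, so they also hold in expectation against adaptive adversaries.

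The algorithm is Sharma's, written in our notation.

> **Algorithm 1:** DEPoM$(\eta,\epsilon)$
>
> 1. Greedily choose points of $\mathcal{C}$ at pairwise distances greater than $\epsilon$, until every point of $\mathcal{C}$ is within $\epsilon$ of a chosen one. Call the resulting net $S$, and let $N=|S|$.
> 2. In round $t$, set $w_t(a,b)=e^{\eta G_{t-1}(a,b)}$ for $a,b\in S$, and play a distribution $p_t$ on $S$ satisfying
>
> $$p_t(a)\sum_{b\in S}w_t(a,b)=\sum_{b\in S}p_t(b)\,w_t(b,a)\qquad\text{for all }a\in S. \tag{2}$$

The net is finite by compactness. A solution of (2) exists because the finite Markov chain with rates $w_t(a,b)$ has a stationary distribution. Unless stated otherwise, we use Sharma's parameters

$$
\epsilon=\frac1{LT},\qquad \eta=\sqrt{\frac{4d}{T}\ln(3RLT)}.
$$

We assume $RLT\ge2$, since otherwise every learner has regret at most $2RLT<4$. Then

$$
2\le \eta T=2\sqrt{dT\ln(3RLT)}=O\big(\sqrt{dT\ln(RLT)}\big),
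$$

so the theorem to be proved is $R_T^i=O(\eta T)$.

## A Counting Analysis

An action that has received little mass has small gains, so its weights are close to one. If all weights are close to one, no action receives much mass in the next round. This gives an induction, valid for any $\eta>0$ and any losses in $[0,1]$.

**Lemma 1.** *If $N\ge6\eta T$, then $p_t(a)\le3/N$ for all $a\in S$ and $t\le T$. In particular, $R_T^i\le 3T/N$.*

*Proof.* Suppose the bound holds in all rounds before $t$, which is vacuous for $t=1$. Then $\eta|G_{t-1}(a,b)|\le3\eta T/N\le1/2$, so every weight $w_t(a,b)$ lies in $[e^{-1/2},e^{1/2}]$. The left side of (2) is therefore at least $p_t(a)Ne^{-1/2}$, and the right side is at most $e^{1/2}$. Hence $p_t(a)\le e/N<3/N$. The regret bound follows from (1). □

## No Internal Regret on a Continuum

### Connected Action Spaces

The second factor in (1) is a difference of losses. Connectedness bounds it in terms of $N$.

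**Theorem 2.** *If $\mathcal{C}$ is connected, then Algorithm 1 has internal regret*

$$
R_T^i\le12\eta T=24\sqrt{dT\ln(3RLT)}.
$$

*Moreover, $R_T^i\le6$ whenever $N\ge6\eta T$.*

*Proof.* The image $l_t(\mathcal{C})$ is an interval. Each of its points is within $L\epsilon=1/T$ of one of the $N$ values $l_t(a)$, $a\in S$, so its length is at most $2N/T$. Thus (1) gives

$$
R_T^i\le 2N\max_{t,a}p_t(a).
$$

If $N<6\eta T$, this is less than $12\eta T$. Otherwise it is at most $6\le12\eta T$ by Lemma 1. □

Lemma 1 and this paragraph are the whole proof. For long horizons, a much weaker assumption on $\mathcal{C}$ suffices.

**Corollary 3.** *Fix $L$ and $\mathcal{C}$. Suppose that $\mathcal{C}$ has positive volume or contains a connected set with more than one point. Then Algorithm 1 has $R_T^i=O(1)$ as $T\to\infty$, with a constant depending on $L$ and $\mathcal{C}$.*

*Proof.* In both cases $N\ge cT$ for some $c>0$. Indeed, if the volume of $\mathcal{C}$ is $v$ times that of the unit ball, then $N\epsilon^d\ge v$. If $\mathcal{C}$ contains a connected set with two points at distance $D$, projecting onto the line through them gives $2N\epsilon\ge D$. Since $\eta\to0$, Lemma 1 applies for all large $T$ and gives $R_T^i\le3/c$. □

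**Remark 1.** On any infinite action space, uniform play on $T$ distinct points has $R_T^i\le1$, without continuity or feedback. This is the known observation cited above. It shows that the $\Omega(\sqrt T)$ lower bound stated by Sharma (2024, Theorem 7) cannot hold for the quantity (1) on an infinite action space, so that statement is no obstacle to Corollary 3.

### Arbitrary Compact Action Spaces

A disconnected set can have a small net and widely varying losses. To include such sets we sum the balance equations against the loss. The calculation is that of Cesa-Bianchi and Lugosi (2003), with the chord inequality of Hoeffding (1963) in place of their general potential theorem.

**Theorem 4.** *For every compact $\mathcal{C}\subset\mathbb{R}^d$ contained in a ball of radius $R$, Algorithm 1 has internal regret*

$$
R_T^i\le\eta T+1=2\sqrt{dT\ln(3RLT)}+1.
$$

*Proof.* Put $r_t(a,b)=p_t(a)(l_t(a)-l_t(b))\in[-1,1]$. Multiplying (2) by $l_t(a)$ and summing over $a$ gives

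$$
\sum_{a,b\in S}w_t(a,b)\,r_t(a,b)=0.
$$

By convexity, $e^{\eta r}\le\cosh\eta+r\sinh\eta$ for $|r|\le1$. Since $w_{t+1}=w_te^{\eta r_t}$, the total weight grows by a factor of at most $\cosh\eta\le e^{\eta^2/2}$ per round. It starts at $N^2$, so $e^{\eta G_T(a,b)}\le N^2e^{\eta^2T/2}$ for all $a,b\in S$.

Moving $b\in\mathcal{C}$ to its nearest net point changes $G_T(a,b)$ by at most $L\epsilon T=1$, and $G_T(a,b)=0$ for $a\notin S$. Hence

$$
R_T^i\le\frac{2\ln N}{\eta}+\frac{\eta T}{2}+1. \tag{3}
$$

The balls of radius $\epsilon/2$ around the net points are disjoint and lie in a ball of radius $R+\epsilon/2\le3R/2$. Comparing volumes gives $N\le(3R/\epsilon)^d=e^{\eta^2T/4}$. Substituting this in (3) proves the claim. □

**Remark 2.** Any proof covering all compact sets must also bound the regret of Hedge. Let $T\ge2$ and $\mathcal{C}=\{a,b\}$ with $\|a-b\|\ge1/L$, so that $S=\mathcal{C}$ and all losses are allowed. Equation (2) becomes

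$$
\frac{p_t(a)}{p_t(b)}=\frac{w_t(b,a)}{w_t(a,b)}=\exp\Big(-\eta\sum_{s<t}\big(l_s(a)-l_s(b)\big)\Big).
$$

This is Hedge on two experts, and $G_T(a,b)$ is its external regret against $b$. One of the two actions receives total mass at least $T/2$, so counting mass gives no sublinear bound.

Combining the two arguments removes $d$, $R$ and $L$ from the bound, after a change of step size.

**Corollary 5.** *Let $T\ge3$. For $L$-Lipschitz losses with values in $[0,1]$ on any compact metric space, Algorithm 1 with $\epsilon=1/(LT)$ and $\eta=\sqrt{(\ln T)/T}$ has $R_T^i=O(\sqrt{T\ln T})$, with an absolute constant.*

*Proof.* Neither Lemma 1 nor (3) uses the Euclidean structure or the value of $\eta$. If $N\ge6\eta T$, Lemma 1 gives $R_T^i\le1/(2\eta)$. Otherwise $N<6T$, and (3) gives the claim. □

## Conclusion

On a connected action space, Sharma's theorem follows from one induction and the intermediate value theorem. The proof also shows that small internal regret on a continuum can come entirely from spreading mass over many actions. Applications that need the learner to concentrate on good actions should therefore allow deviations that move many actions at once, as in Stoltz and Lugosi (2007), Dagan et al. (2024) and Peng and Rubinstein (2024).
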